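# Sharp Worst-Case GMRES Bounds for Toeplitz-Type Preconditioning of One-Side Space Fractional Diffusion Equations with Variable Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Lyu, Ng, Sun and Vong precondition a second-order scheme for one-side space fractional diffusion of orders $\alpha,\beta\in(1,2)$ by replacing the two diffusion coefficients with their means. They bound the condition number for a class of proportional coefficients. We determine the worst-case GMRES residual of this preconditioner within a factor $6$, for all positive continuous coefficients, as the time step tends to zero and the mesh ratios tend to infinity. For a pair of linear coefficients with values in $[1,K]$, the number of steps per digit is of exact order $K^{1/(\alpha+\beta-2)}$ for large $K$. For every non-proportional pair it grows exponentially in $1/(\alpha+\beta-2)$, although the condition number grows at most quadratically. We then show that no translation invariant preconditioner, such as a Toeplitz, circulant or sine-transform matrix with a continuous symbol and bounded inverse, has a step-size independent bound better than $K^{2/(\alpha+\beta)}$. Finally, we construct one that attains this exponent, in its preconditioned residual norm, for $C^4$ coefficients and small time steps.

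**Keywords** one-side space-fractional diffusion equation · variable coefficients · Toeplitz preconditioner · GMRES · lower bound

**Mathematics Subject Classification** 65F08 · 65F10 · 35R11 · 65M06

## 1 Introduction

We consider the one-side space fractional diffusion equation (OSFDE)

$$
\partial_tu=d(x,y)\,{}_0D_x^\alpha u+e(x,y)\,{}_0D_y^\beta u+f\quad\text{in }\Omega=(0,1)^2,\qquad u|_{\partial\Omega}=0, \tag{1.1}
$$

together with its one-dimensional version. The derivatives are left Riemann–Liouville derivatives of orders $\alpha,\beta\in(1,2)$, and $d,e$ are positive.

Lin, Lyu, Ng, Sun and Vong [1] discretize (1.1) by the Crank–Nicolson method and the weighted and shifted Grünwald formula of [2]. Each time step requires solving a system with a dense nonsymmetric matrix $\mathbf A$. Their preconditioner $\mathbf P$ is the Toeplitz matrix obtained by averaging the coefficients. They bound $\operatorname{cond}(\mathbf A\mathbf P^{-1})$ independently of the step sizes for convex or concave coefficients of small oscillation. In two dimensions they also require $d/e$ to be constant.

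Their solver is GMRES, whose speed is not determined by the condition number [3]. Their last table, computed with non-proportional coefficients, reports up to 219 iterations for $(\alpha,\beta)=(1.01,1.09)$ and fewer than 16 for all other orders. This raises two questions. Can the proportionality assumption be dropped without harming GMRES? How much could another constant-coefficient preconditioner gain?

For second-order equations, constant-coefficient preconditioning goes back at least to Concus and Golub [4] and needs $O(\sqrt K)$ steps at coefficient contrast $K$. The spectrum for anisotropic coefficients is identified in [5]. For Riesz derivatives, Lin and Ng [6], building on [7], prove mesh-independent GMRES convergence with a sine-transform preconditioner and partially Lipschitz coefficients. The underlying Toeplitz matrices there are symmetric. For Riemann–Liouville derivatives, symbol analysis describes asymptotic spectral distributions [8, 9]. The recent paper [10] does so for (1.1) with $d=e$. To our knowledge, sharp GMRES bounds for the one-side problem with non-proportional coefficients are not available.

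Our results are expressed through

$$
\rho_\nu(K)=\frac{K^{1/\nu}-1}{K^{1/\nu}+1},\qquad \gamma=\alpha+\beta-2,\qquad \mu=\frac{\alpha+\beta}2 .
$$

A residual of size $\rho_\nu(K)^k$ falls below $\varepsilon$ only if

$$
k\ge\tfrac12\,(K^{1/\nu}-1)\ln(1/\varepsilon). \tag{1.2}
$$

All results concern the worst initial residual.

1. In one dimension, the sharp convergence factor of $\mathbf P$ over all coefficients of contrast $K$ and all step sizes is $\rho_\alpha(K)$ (Theorem 2.1).
2. In two dimensions, for continuous coefficients and in the refinement limit defined in Section 2, the index $\alpha$ is replaced by $\gamma$, which can be arbitrarily small (Theorem 3.1). The factor stays away from $1$ uniformly in the orders if and only if $d/e$ is constant (Corollary 3.1).
3. For a pair of linear coefficients, no translation invariant preconditioner (Definition 3.1) has a step-size independent factor below $\rho_\mu(K)$ (Theorem 3.2).
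4. For $C^4$ coefficients and small time steps, an explicit two-sided preconditioner of this class needs only $O(K^{1/\mu})$ steps per digit. The constant is polynomial in $1/(\min\{\alpha,\beta\}-1)$ (Theorem 3.3).

The loss in item 2 occurs because the symbols of the two derivatives can have opposite phases. Division by the symbol of $\mathbf P$ then produces a non-convex lens that almost encloses the origin. The preconditioner in item 4 halves the corner angle of this lens.

Several tools are standard: potential theory for matrix iterations [11], the max–min identity for normal matrices [12], wave packets for Toeplitz-like matrices [13], and freezing of coefficients.

Section 2 sets up these tools and treats one dimension. Section 3 contains the two-dimensional results. Section 4 evaluates the bounds for an example.

## 2 GMRES for the Discrete One-Dimensional OSFDE

Let $\tau$ be the time step, $h=1/(M+1)$, $x_j=jh$ and $\eta=\tau/(2h^\alpha)$. Write $\mathcal T(g)$ for the $M\times M$ Toeplitz matrix with generating function $g$. The difference matrix of [1, 2] is $G_\alpha=-\mathcal T(g_\alpha)$, where

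$$
g_\alpha(\theta)=-\mathrm e^{-\mathrm i\theta}(1-\mathrm e^{\mathrm i\theta})^\alpha\Big(\frac\alpha2+\frac{2-\alpha}2\,\mathrm e^{\mathrm i\theta}\Big).
$$

Put $B=-\eta G_\alpha$ and $D=\operatorname{diag}(d(x_j))$, and let $\bar d$ be the mean of the $d(x_j)$. The system matrix and the preconditioner are

$$
\mathbf A=I+DB,\qquad \mathbf P=I+\bar dB .
$$

Limits are taken along sequences of discretizations, and the sequence index is suppressed. A *refinement sequence* is one with $\tau\to0$ and $\eta\to\infty$. The usual choice $\tau=h\to0$ is an example.

### 2.1 Residual polynomials and lenses

*Notation.*

- $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $[X,Y]=XY-YX$.
- $W(X)$ is the field of values of $X$, and $\mathcal H(X)$ is its Hermitian part.
- $\Sigma(\vartheta)=\{r\mathrm e^{\mathrm i\varphi}:r\ge0,\ |\varphi|\le\vartheta\}$, and $\vartheta_\nu=(2-\nu)\pi/2$ for $0<\nu<2$.
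- $\mathcal P_k$, $k\geq 1$, is the set of polynomials of degree at most $k$ with $p(0)=1$.

For a real matrix $\mathbf M$ and a compact set $S\subset\mathbb C\setminus\{0\}$, define

$$
\mathcal R_k(\mathbf M)=\sup_{r\text{ real},\ \|r\|=1}\ \min_{p\in\mathcal P_k}\|p(\mathbf M)r\|,\qquad
\mathcal E_k(S)=\min_{p\in\mathcal P_k}\max_S|p| .
$$

Thus $\mathcal R_k$ is the worst relative residual after $k$ steps of GMRES. Its inner minimum is attained by a real polynomial. The number $\mathcal E_k(S)$ is unchanged when $S$ is multiplied by a nonzero complex number.

**Lemma 2.1** ([14]) *If $f$ is a scalar or matrix-valued rational function without poles in $W(X)$, then $\|f(X)\|\le(1+\sqrt2)\max_{W(X)}\|f\|$.*

Applying the lemma in each variable (see also [15]) gives, for rational $f$ whose denominator does not vanish on $W(X)\times W(Y)$,

$$
\|f(I\otimes X,\,Y\otimes I)\|\le C_0\max_{W(X)\times W(Y)}|f|,\qquad C_0=(1+\sqrt2)^2<6. \tag{2.1}
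$$

If $\Phi$ maps the exterior of $S$ conformally onto $\{|w|>1\}$ and fixes $\infty$, the maximum principle gives the Bernstein–Walsh inequality

$$
|p(z)|\le|\Phi(z)|^k\max_S|p|\qquad(z\notin S,\ \deg p\le k). \tag{2.2}
$$

**Lemma 2.2** *Let $S\not\ni0$ be a closed Jordan domain whose boundary has total rotation at most $6\pi$, and let $\rho=1/|\Phi(0)|$. Then $\rho^k\le\mathcal E_k(S)\le13\rho^k$.*

*Proof.* The lower bound is (2.2) at $z=0$. The $k$th Faber polynomial $\Phi_k$ is bounded on $S$ by the total rotation divided by $\pi$ [16, Ch. I, §6], hence by $6$. The function $\Phi_k-\Phi^k$ is holomorphic outside $S$, including at $\infty$, so its modulus there is at most $7$. If $\rho^{-k}\ge13$, then $p=\Phi_k/\Phi_k(0)$ satisfies $\max_S|p|\le6/(\rho^{-k}-7)\le13\rho^k$. Otherwise take $p=1$. ∎

For $a,b>0$ define the lens

$$
L_\nu(a,b)=L_\nu(b,a)=\overline{\Big\{\frac{a+bw}{1+w}:\ w\in\Sigma(\vartheta_\nu)\Big\}} .
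$$

Let $a<b$. The exterior of the lens consists of the points from which $[a,b]$ is seen under an angle less than $\nu\pi/2$. Hence $\Phi=(\zeta+1)/(\zeta-1)$ with $\zeta=((z-a)/(z-b))^{1/\nu}$. The boundary consists of two circular arcs and has total rotation $4\vartheta_\nu+2|\pi-2\vartheta_\nu|<6\pi$. Lemma 2.2 yields

$$
\rho_\nu(b/a)^k\le\mathcal E_k(L_\nu(a,b))\le13\,\rho_\nu(b/a)^k . \tag{2.3}
$$

This also holds trivially for $a=b$.

### 2.2 The generating function and wave packets

Put $\sigma(\theta)=|2\sin(\theta/2)|$. The sector property in the next lemma is due to Vong and Lyu [17].

**Lemma 2.3** *We have $g_\alpha(\theta)\in\Sigma(\vartheta_\alpha)$, and therefore $W(B)\subset\Sigma(\vartheta_\alpha)$. Moreover,*

$$
(\alpha-1)^2\sigma^\alpha\le\Re g_\alpha\le\sigma^\alpha,\qquad |g_\alpha'|\le C\sigma^{\alpha-1},\qquad \lim_{\theta\downarrow0}\theta^{-\alpha}g_\alpha(\pm\theta)=\mathrm e^{\pm\mathrm i\vartheta_\alpha}.
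$$

*Proof.* Let $s=1-\alpha/2$. For $0<\theta\le\pi$,

$$
g_\alpha(\theta)=\sigma^\alpha\,\mathrm e^{\mathrm is(\pi-\theta)}\,v(\theta),\qquad v=1-s+s\mathrm e^{\mathrm i\theta},
$$

and $g_\alpha(-\theta)$ is its complex conjugate. The point $v$ lies in the disc with diameter $[0,1]$, so $\Re(1/v)\ge1$. Thus $(\arg v)'=1-(1-s)\Re(1/v)\le s$, which gives $0\le\arg v\le s\theta$ and $0\le\arg g_\alpha\le s\pi=\vartheta_\alpha$. The other claims follow from the same formula, since $\alpha-1\le|v|\le1$ and $\cos\vartheta_\alpha\ge\alpha-1$. ∎

Let $h\to0$. A *packet* is a sequence of unit vectors $\psi$ proportional to $(\phi(x_j)\mathrm e^{-\mathrm ij\theta})_{j=1}^M$. Here the envelope $\phi\in C_c^\infty(0,1)$ is real, nonzero and fixed. The frequency $\theta$ may vary with the mesh, subject to $|\sin\theta|/h\to\infty$. Summation by parts gives

$$
\psi^{\mathrm T}\psi=O(h/|\sin\theta|)\to0 . \tag{2.4}
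$$

In two dimensions a packet is a Kronecker product of two such vectors.

**Lemma 2.4** *Let $\tau\to0$.*

*(i) If $\psi$ is a packet and $\eta g_\alpha(\theta)\to z\in\mathbb C$, then $\|B\psi-z\psi\|\to0$.*

*(ii) For $F=\operatorname{diag}(\cos\pi x_j)$, we have $\|[B,F]u\|^2\le C\tau^{2/\alpha}\,\Re\,u^*(I+B)u$ for all $h$ and $u$.*

*Proof.* For real $\xi$ and $\tau\le1$, Lemma 2.3 and the inequality $1-1/\alpha<1/2$ give

$$
\begin{aligned}
\eta|g_\alpha(\theta+h\xi)-g_\alpha(\theta)|
&\le C\big(\tau^{1/\alpha}|\xi|\,(\eta\sigma(\theta)^\alpha)^{1-1/\alpha}+\tau|\xi|^\alpha\big)\\
&\le C\tau^{1/\alpha}(1+\xi^2)\,(1+\eta\Re g_\alpha(\theta))^{1/2}.
\end{aligned} \tag{2.5}
$$

(i) Write $\phi(x)=\int\hat\phi(\xi)\mathrm e^{-\mathrm i\xi x}d\xi$, and let $c_h=O(h^{1/2})$ be the normalizing factor of $\psi$. Since $\phi$ vanishes outside $(0,1)$,

$$
(B\psi)_j=c_h\int\hat\phi(\xi)\,\eta g_\alpha(\theta+h\xi)\,\mathrm e^{-\mathrm ij(\theta+h\xi)}\,d\xi .
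$$

By (2.5), each entry of $B\psi-\eta g_\alpha(\theta)\psi$ is $O(h^{1/2}\tau^{1/\alpha})$.

(ii) For $U=\operatorname{diag}(\mathrm e^{\mp\mathrm i\pi x_j})$ we have $U^*BU-B=\eta\,\mathcal T(g_\alpha(\cdot\pm\pi h)-g_\alpha)$. Apply (2.5) and Parseval's identity, and average over the two signs. ∎

We call $\lambda$ a *packet value* of a matrix sequence $\mathbf M$ if the following holds. For every $\delta>0$ there are a nonempty open subset of the spatial domain and a choice of frequencies such that

$$
\limsup\|\mathbf M\psi-\lambda\psi\|\le\delta
$$

for all packets with these frequencies supported in that subset. The packet values form a closed set.

**Lemma 2.5** *Let $\mathbf M$ be a bounded sequence of real matrices, in one or two dimensions. If $S\not\ni0$ is a compact set of packet values, then $\liminf\mathcal R_k(\mathbf M)\ge\mathcal E_k(S)$ for every $k$.*

*Proof.* Since $\mathcal E_k(S)$ is the supremum of $\mathcal E_k$ over finite subsets, we may take $S=\{\lambda_1,\dots,\lambda_m\}$. We may assume $m>k$, as otherwise $\mathcal E_k(S)=0$. Fix $\varepsilon>0$. The minimax theorem, followed by a small perturbation of the weights, gives $a_j>0$ with $\sum a_j=1$ and

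$$
N(p):=\Big(\sum_ja_j|p(\lambda_j)|^2\Big)^{1/2}\ge(1-\varepsilon)\,\mathcal E_k(S)\qquad(p\in\mathcal P_k).
$$

Because $m>k$, $N$ is a norm on the polynomials of degree at most $k$.

Given $\delta$, choose packets $\psi_j$ for the $\lambda_j$ with disjoint supports, and put $r=\sqrt2\,\Re\sum_j\sqrt{a_j}\,\psi_j$. By (2.4), the vectors $\psi_j,\overline{\psi_j}$ are asymptotically orthonormal. Also $\mathbf M^l\psi_j=\lambda_j^l\psi_j+O(\delta)+o(1)$ for $l\le k$. Hence $\|r\|\to1$ and

$$
\|p(\mathbf M)r\|=(1+O(\delta)+o(1))\,N(p),
$$

uniformly over real $p$ of degree at most $k$. Let $\delta\to0$ and then $\varepsilon\to0$. ∎

### 2.3 The convergence factor of the one-dimensional Toeplitz preconditioner

**Theorem 2.1** *Assume $0<d_-\le d\le d_+$ and let $K=d_+/d_->1$.*

*(i) For each $\rho>\rho_\alpha(K)$ there is $C=C(\alpha,K,\rho)$ such that, for all $\tau$, $h$ and $k$,*

$$
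\mathcal R_k(\mathbf A\mathbf P^{-1})\le C\rho^k,\qquad \|\mathbf A\mathbf P^{-1}\|+\|\mathbf P\mathbf A^{-1}\|\le C .
$$

*(ii) If $d\in C[0,1]$ and $d_0=\int_0^1d$, then along every refinement sequence*

$$
\liminf\mathcal R_k(\mathbf A\mathbf P^{-1})\ge\rho_\alpha(\max d/d_0)^k .
$$

*Since $\max d/d_0$ can be arbitrarily close to $K$, the number $\rho_\alpha(K)$ in (i) cannot be lowered.*

*Proof.* (i) Put $V=\bar dB$ and $\hat D=D/\bar d$. The diagonal entries of $\hat D$ lie in $[a,b]=[d_-/\bar d,\,d_+/\bar d]$, which contains $1$. Let $\lambda\notin L_\alpha(a,b)$ and $v=(\mathbf A-\lambda\mathbf P)u$. Then

$$
(\hat D-\lambda)^{-1}v=(1-\lambda)(\hat D-\lambda)^{-1}u+Vu . \tag{2.6}
$$

Let $\chi<\pi-\vartheta_\alpha$ be the angle under which $[a,b]$ is seen from $\lambda$. The arguments of the diagonal entries of $(1-\lambda)(\hat D-\lambda)^{-1}$ lie in an interval of length $\chi$ containing $0$. Let $\varphi$ be the point of $[\vartheta_\alpha-\pi/2,\ \pi/2-\vartheta_\alpha]$ nearest to the midpoint of that interval. Each of the arguments differs from $\varphi$ by at most

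$$
\max\{\chi/2,\ \chi+\vartheta_\alpha-\pi/2\}<\pi/2 .
$$

Also $\Re(\mathrm e^{-\mathrm i\varphi}u^*Vu)\ge0$. Multiplying (2.6) by $\mathrm e^{-\mathrm i\varphi}u^*$ and taking real parts gives $\|u\|\le C\|v\|$. Then (2.6) gives $\|Vu\|\le C\|v\|$, and so $\|\mathbf Pu\|\le C\|v\|$.

Thus the spectrum of $\mathbf A\mathbf P^{-1}$ lies in the lens. The resolvent is bounded, independently of $d$, $\tau$ and $h$, when $\lambda/a$ ranges over a compact subset of the exterior of $L_\alpha(1,K)$.

By (2.2) and (2.3), the optimal polynomial of the lens has modulus at most $13\rho^k$ on the curve $|\Phi|=\rho/\rho_\alpha(K)$. Cauchy's formula on this curve proves the first estimate and bounds $\|\mathbf A\mathbf P^{-1}\|$. The choice $\lambda=0$ bounds the inverse.

(ii) For $r>0$ take $\theta=\pm(r/\eta)^{1/\alpha}$. Then $\theta\to0$, $|\theta|/h=(2r/\tau)^{1/\alpha}\to\infty$, and $\eta g_\alpha(\theta)\to z=r\mathrm e^{\pm\mathrm i\vartheta_\alpha}$. By Lemma 2.4,

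$$
\mathbf P\psi=(1+d_0z)\psi+o(1),\qquad \mathbf A\psi=(I+zD)\psi+o(1).
$$

Apply the bounded matrix $\mathbf A\mathbf P^{-1}$ to the first relation and take envelopes supported near $x$. This shows that $(1+d(x)z)/(1+d_0z)$ is a packet value. These numbers are dense in the boundary of $L_\alpha(1,d(x)/d_0)$. Lemma 2.5 and (2.3) finish the proof. ∎

## 3 Extension to the Two-Dimensional OSFDE

With spatial steps $h_1,h_2$, put $\eta_x=\tau/(2h_1^\alpha)$, $\eta_y=\tau/(2h_2^\beta)$, $B_x=-\eta_x(I\otimes G_\alpha)$ and $B_y=-\eta_y(G_\beta\otimes I)$. The matrices $D,E,F,F_j$ are the diagonal samples of the functions $d,e,f,f_j$. As in [1],

$$
\mathbf A=I+DB_x+EB_y,\qquad \mathbf P=I+\bar dB_x+\bar eB_y .
$$

A refinement sequence now satisfies $\tau\to0$ and $\eta_x,\eta_y\to\infty$. We shall use the identity

$$
\vartheta_\alpha+\vartheta_\beta=\vartheta_\gamma=2\vartheta_\mu .
$$

Call a bounded matrix sequence $T$ *local* if $\|[F,T]\|\to0$ for every $f\in C(\bar\Omega)$. The functions with this property form a closed algebra, so it suffices to check $f=\cos\pi x$ and $f=\cos\pi y$. Products and adjoints of local sequences are local.

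**Lemma 3.1** *Let $T_0,T_1,T_2$ be local and let $f_0,f_1,f_2\in C(\bar\Omega)$ be real. Put $\mathbf M=\sum F_jT_j$ and $\mathbf M_{\mathbf x}=\sum f_j(\mathbf x)T_j$. Let $q(X)$ be a fixed polynomial in $X$ and $X^*$. Then $W(q(\mathbf M))$ lies within distance $o(1)$ of the convex hull of $\bigcup_{\mathbf x\in\bar\Omega}W(q(\mathbf M_{\mathbf x}))$.*

*Proof.* Given $\varepsilon>0$, choose finitely many real continuous $\chi_l$ with $\sum\chi_l^2=1$, and points $\mathbf x_l$ with $|f_j-f_j(\mathbf x_l)|\le\varepsilon$ on $\operatorname{supp}\chi_l$. For a unit vector $u$, let $u_l=\chi_lu$.

The difference $q(\mathbf M)-q(\mathbf M_{\mathbf x_l})$ is a sum of a fixed number of terms $U(F_j-f_j(\mathbf x_l))U'$ with $U,U'$ local. Commuting $\chi_l$ through $U'$ and back gives

$$
\|(q(\mathbf M)-q(\mathbf M_{\mathbf x_l}))u_l\|\le C\varepsilon\|u_l\|+o(1),
$$

where $C$ is independent of $\varepsilon$. Therefore, uniformly in $u$,

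$$
u^*q(\mathbf M)u=\sum_lu_l^*q(\mathbf M)u_l+o(1)=\sum_lu_l^*q(\mathbf M_{\mathbf x_l})u_l+O(\varepsilon)+o(1).
$$

The claim follows because $\sum\|u_l\|^2=1$. ∎

### 3.1 The convergence factor of the two-dimensional Toeplitz preconditioner

We allow $\bar d,\bar e$ to be any positive numbers converging to limits $d_0,e_0>0$. For the means used in [1], the limits are $\int_\Omega d$ and $\int_\Omega e$. Let $S$ be the closure of the set of values

$$
\lambda(\mathbf x,z_1,z_2)=\frac{1+d(\mathbf x)z_1+e(\mathbf x)z_2}{1+d_0z_1+e_0z_2},\qquad \mathbf x\in\bar\Omega,\ z_1\in\Sigma(\vartheta_\alpha),\ z_2\in\Sigma(\vartheta_\beta).
$$

Put $\hat d=d/d_0$ and $\hat e=e/e_0$. Let $[m_-,m_+]$ be the smallest interval containing $1$ and the ranges of $\hat d$ and $\hat e$. Define

$$
\kappa_1=\max_{\bar\Omega}\max\{\hat d/\hat e,\ \hat e/\hat d\},\qquad \kappa_2=m_+/m_- .
$$

**Theorem 3.1** *Assume that $d,e$ are positive and continuous on $\bar\Omega$. Along every refinement sequence, and for every $k$,*

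$$
\rho_\gamma(\kappa_1)^k\le\mathcal E_k(S)\le\liminf\mathcal R_k(\mathbf A\mathbf P^{-1})\le\limsup\mathcal R_k(\mathbf A\mathbf P^{-1})\le C_0\,\mathcal E_k(S)\le76\,\rho_\gamma(\kappa_2)^k. \tag{3.1}
$$

*Moreover,*

$$
\limsup\operatorname{cond}(\mathbf A\mathbf P^{-1})\le\frac{34\,\kappa_2}{\sin^2(\gamma\pi/4)} . \tag{3.2}
$$

*Proof.* *Step 1: the set $S$.* The three numbers $y_0=1$, $y_1=d_0z_1$, $y_2=e_0z_2$ lie in a common sector of opening $\vartheta_\gamma<\pi$. With $\varsigma=\cos(\vartheta_\gamma/2)=\sin(\gamma\pi/4)$, it follows that

$$
\Big|\sum c_jy_j\Big|\ge\varsigma\sum c_j|y_j|\qquad(c_j\ge0). \tag{3.3}
$$

Hence $\varsigma m_-\le|\lambda|\le m_+/\varsigma$ on $S$.

Write each of $1,\hat d(\mathbf x),\hat e(\mathbf x)$ as a convex combination of $m_-$ and $m_+$. This gives $\lambda=(m_-y+m_+y')/(y+y')$ with $y,y'$ in that same sector. Thus $S\subset L_\gamma(m_-,m_+)$.

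The ratio $y_2/y_1$ takes every nonzero value in $\Sigma(\vartheta_\gamma)$. Letting $z_1,z_2\to\infty$ with this ratio fixed shows that

$$
L_\gamma(\hat d(\mathbf x),\hat e(\mathbf x))\subset S\qquad\text{for every }\mathbf x .
$$

The two outer inequalities of (3.1) now follow from (2.3).

*Step 2: upper bounds.* First suppose $\bar d=d_0$ and $\bar e=e_0$. By (2.1) and (3.3), the matrices

$$
T_0=\mathbf P^{-1},\qquad T_1=B_x\mathbf P^{-1},\qquad T_2=B_y\mathbf P^{-1}
$$

are uniformly bounded. Changing $\bar d,\bar e$ by $o(1)$ therefore changes $\mathbf A\mathbf P^{-1}$ by $o(1)$. Such a change affects neither the limits of the norms estimated below nor the packet values, so this case suffices.

Let $f=\cos\pi x$ or $f=\cos\pi y$. Lemma 2.4(ii) and $\mathcal H(\mathbf P)\succeq I$ give

$$
\|[F,B_x]u\|^2+\|[F,B_y]u\|^2\le o(1)\,\Re\,u^*\mathbf Pu\le o(1)\,\|\mathbf Pu\|^2 .
$$

Hence $[F,T_1]=[F,B_x]\mathbf P^{-1}-T_1[F,\mathbf P]\mathbf P^{-1}\to0$, and likewise for $T_0$ and $T_2$. All three sequences are local.

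Now $\mathbf A\mathbf P^{-1}=T_0+DT_1+ET_2$, and the frozen matrices are $\mathbf M_{\mathbf x}=\lambda(\mathbf x,B_x,B_y)$. By (2.1),

$$
\|p(\mathbf M_{\mathbf x})\|\le C_0\max_S|p|,\qquad \|\mathbf M_{\mathbf x}\|\le\frac{C_0m_+}{\varsigma},\qquad \|\mathbf M_{\mathbf x}^{-1}\|\le\frac{C_0}{\varsigma m_-}.
$$

Lemma 3.1 with $q(X)=p(X)^*p(X)$ and the optimal $p\in\mathcal P_k$ gives $\limsup\mathcal R_k\le C_0\mathcal E_k(S)$. With $q(X)=X^*X$ it gives (3.2), since $C_0^2<34$.

*Step 3: lower bound.* Let $z_1,z_2$ be nonzero points on the boundary rays of their sectors. Choose frequencies in each direction as in the proof of Theorem 2.1(ii). Then $B_x\psi=z_1\psi+o(1)$ and $B_y\psi=z_2\psi+o(1)$. As in that proof, $\lambda(\mathbf x,z_1,z_2)$ is a packet value of the bounded sequence $\mathbf A\mathbf P^{-1}$.

Let $S'$ be the closure of these values. For a polynomial $p$, the function $p(\lambda(\mathbf x,\cdot,\cdot))$ is bounded and holomorphic on the product of the sectors. The Phragmén–Lindelöf principle, applied in each variable, gives $\max_S|p|=\max_{S'}|p|$. Thus $\mathcal E_k(S')=\mathcal E_k(S)$, and Lemma 2.5 completes the proof. ∎

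**Corollary 3.1** *Let $d,e$ be positive and continuous on $\bar\Omega$.*

*(i) Suppose $d/e$ is constant, $\bar d,\bar e$ are the means, and $K=\max d/\min d>1$. Then Theorem 2.1(i) holds for all step sizes with $\alpha$ replaced by $\min\{\alpha,\beta\}$. In particular, the convergence factor is below $(K-1)/(K+1)$ for all orders.*

*(ii) Suppose $d/e$ is not constant, and put $\kappa=\big(\max(d/e)/\min(d/e)\big)^{1/2}>1$. Let $0<\varepsilon<1$. For every choice of $d_0,e_0$ and every refinement sequence, we eventually have*

$$
\mathcal R_k(\mathbf A\mathbf P^{-1})>\varepsilon\qquad\text{for all }\ k<\tfrac12\big(\kappa^{1/(\alpha+\beta-2)}-1\big)\ln(1/\varepsilon).
$$

*Proof.* (i) Here $\mathbf A=I+\hat DV$ and $\mathbf P=I+V$ with $V=\bar dB_x+\bar eB_y$. The proof of Theorem 2.1(i) uses only the sector containing $W(V)$.

(ii) We have $\kappa_1\ge\kappa$ for all $d_0,e_0$. Apply (3.1) and (1.2). ∎

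**Remark 3.1** The convexity and oscillation assumptions of [1, Section 3.2] can therefore be removed. Proportionality is exactly the condition under which the convergence factor stays away from $1$ as the orders vary. Without it, GMRES needs exponentially many steps in $1/\gamma$, while by (3.2) conjugate gradients on the normal equations need only $O(\kappa_2\gamma^{-2})$ steps per digit.

**Remark 3.2** A diagonal scaling does not cure this. Replacing $\mathbf P$ by $F\mathbf P$, with $f>0$ continuous, divides the packet values at $\mathbf x$ by $f(\mathbf x)$. The lens at that point is only dilated, so the lower bound $\rho_\gamma(\kappa_1)^k$ persists.

### 3.2 A lower bound for translation invariant preconditioners

**Definition 3.1** A family of real matrices $Q$, one for each discretization, is *translation invariant* if the following holds along every sequence with $h_1,h_2\to0$ on which $\eta_x,\eta_y$ have finite positive limits. The norms $\|Q\|$ are bounded. For each fixed frequency $(\theta_1,\theta_2)$ with $0<|\theta_i|<\pi$, there is a number $q\ne0$ such that $\|Q\psi-q\psi\|\to0$ for all packets of that frequency.

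The class contains the real two-level Toeplitz, circulant and sine-transform matrices generated by a nonvanishing continuous function of $(\eta_x,\eta_y,\theta_1,\theta_2)$, periodic in $\theta$. For the sine transform the function must be even in each $\theta_i$. To verify the definition, approximate the function uniformly by trigonometric polynomials. For these, all three matrix types act as the same finite convolution on vectors supported away from the boundary.

The class is closed under products and bounded inverses, so it contains $\mathbf P^{-1}$. Its members may be tuned to $d,e,\alpha,\beta$ in any way.

**Theorem 3.2** *Let $K>1$, $d=1+(K-1)x$ and $e=1+(K-1)y$. For all translation invariant $Q_1,Q_2$ and all $k$,*

$$
\limsup_{\tau\to0}\ \sup_{h_1,h_2}\ \mathcal R_k(Q_1\mathbf AQ_2)\ \ge\ \rho_\mu(K)^k=\left(\frac{K^{2/(\alpha+\beta)}-1}{K^{2/(\alpha+\beta)}+1}\right)^k .
$$

*Proof.* Fix a small $s>0$. Take a sequence with $\tau\to0$, $\eta_x\to s^{-\alpha-1}$ and $\eta_y\to s^{-\beta-1}$. Along it $\mathbf A$ is bounded. Use the frequency $(s,-s)$ and put

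$$
z_1=s^{-\alpha-1}g_\alpha(s),\qquad z_2=s^{-\beta-1}g_\beta(-s).
$$

By Lemma 2.4(i) and Definition 3.1, the numbers $q_1q_2(1+d(\mathbf x)z_1+e(\mathbf x)z_2)$ are packet values of $Q_1\mathbf AQ_2$, where $q_1q_2\ne0$ does not depend on $\mathbf x$. Lemma 2.5 gives $\liminf\mathcal R_k\ge\mathcal E_k(S_s)$ for the parallelogram

$$
S_s=\{s(1+a_1z_1+a_2z_2):\ 1\le a_1,a_2\le K\}.
$$

As $s\to0$, Lemma 2.3 shows that the vertices of $S_s$ converge to those of the rhombus

$$
S_0=\{a_1\mathrm e^{\mathrm i\vartheta_\alpha}+a_2\mathrm e^{-\mathrm i\vartheta_\beta}:\ 1\le a_1,a_2\le K\}.
$$

Every compact subset of the interior of $S_0$ therefore lies in $S_s$ for small $s$.

After division by $\mathrm e^{\mathrm i\vartheta_\alpha}+\mathrm e^{-\mathrm i\vartheta_\beta}$, the rhombus has diagonal $[1,K]$ and angle $2\vartheta_\mu<\pi$ at both ends of this diagonal. Its interior contains the convex lens $L_\mu(a,b)$ whenever $1<a<b<K$. Apply (2.3) and let $b/a\to K$. ∎

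**Remark 3.3** The other diagonal of the normalized rhombus is $\frac{K+1}2+\mathrm i\frac{K-1}2\tan\vartheta_\mu\,[-1,1]$. Applying (2.2) to it gives the further lower bound $\exp\big(-k\frac{K+1}{K-1}\tan\frac{\gamma\pi}4\big)$. So at fixed contrast, every translation invariant preconditioner needs at least a multiple of $1/\gamma$ steps per digit as $\gamma\to0$.

### 3.3 A preconditioner with the optimal exponent

Assume $1\le d,e\le K$ and, without loss of generality, $\alpha\le\beta$. Let $\Delta=\operatorname{tridiag}(-1,2,-1)$, of the appropriate size, and put

$$
\begin{aligned}
\Lambda_x&=\eta_x(I\otimes\Delta^{\alpha/2}),&\Gamma_x&=I+2K\Lambda_x,&C_x&=I+2KB_x,\\
\Lambda_y&=\eta_y(\Delta^{\beta/2}\otimes I),&\Gamma_y&=I+2K\Lambda_y,&C_y&=I+2KB_y .
\end{aligned}
$$

We define the preconditioned matrix $\mathbf M_*$ by

$$
\omega=\frac{\beta-\alpha}{4-2\alpha}\in[0,\tfrac12),\qquad Z=(I+\Lambda_x+\Lambda_y)\,\Gamma_x^{-\omega},\qquad \mathbf M_*=Z^{-1/2}\,\mathbf A\,C_x^{-\omega}Z^{-1/2}. \tag{3.4}
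$$

GMRES for $\mathbf M_*$ minimizes the residual $\|Z^{-1/2}(b-\mathbf Au)\|$. The factor $C_x^{-\omega}$ moves phase from one direction to the other until the two angles agree:

$$
(1-\omega)\vartheta_\alpha=\vartheta_\beta+\omega\vartheta_\alpha=\vartheta_\mu . \tag{3.5}
$$

The matrix $Z$ is diagonalized by the sine transform. For $\alpha=\beta$ we have $\omega=0$, and (3.4) is a sine-transform preconditioner of the kind used in [6, 9]. In general, the formula

$$
X^{-s}=\frac{\sin\pi s}{\pi}\int_0^\infty v^{-s}(v+X)^{-1}\,dv\qquad(0<s<1,\ \mathcal H(X)\succ0) \tag{3.6}
$$

expresses $C_x^{-\omega}$ through one-dimensional Toeplitz solves; see [18] for quadrature rules. We analyze the exact matrix. Formula (3.6) also shows that $C_x^{-\omega}$ is translation invariant, so Theorem 3.2 applies to $\mathbf M_*$.

In the rest of this subsection we take any sequence with $\tau\to0$, with no condition on $h_1,h_2$. The letter $c\in(0,1)$ denotes constants of the form $c_0(\alpha-1)^m$ with absolute $c_0,m$, which may change from line to line. Terms $o(1)$ may depend on $\alpha,\beta,K,d,e$.

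For $Y\succ0$ and $\vartheta\le\vartheta_\alpha$, write $X\sim_\vartheta Y$ if

- (a) $W(X)\subset\Sigma(\vartheta)$ and $cY\preceq\mathcal H(X)\preceq c^{-1}Y$;
- (b) $\|Y^{-1/2}[F,X]Y^{-1/2}\|\to0$ for $f=\cos\pi x$ and $f=\cos\pi y$.

**Lemma 3.2** *Let*

$$
(X_0,X_1,X_2)=(C_x^{-\omega},\,C_x^{1-\omega},\,C_yC_x^{-\omega}),\qquad (Y_0,Y_1,Y_2)=(\Gamma_x^{-\omega},\,\Gamma_x^{1-\omega},\,\Gamma_y\Gamma_x^{-\omega}).
$$

*Then $X_j\sim_{\vartheta_\mu}Y_j$ for $j=0,1,2$.*

*Proof.* *Step 1: the matrices $C_x$ and $C_y$.* We first show

$$
\mathcal T(\sigma^\alpha)\preceq\Delta^{\alpha/2}\preceq4\,\mathcal T(\sigma^\alpha), \tag{3.7}
$$

an equivalence of the type proved in [7]. The left inequality follows from the operator concavity of $v^{\alpha/2}$, because $\Delta=\mathcal T(\sigma^2)$ is a compression of multiplication by $\sigma^2$.

For the right inequality, recall that $\sigma^\alpha=\sum_{m\ge1}a_m|1-\mathrm e^{\mathrm im\theta}|^2$ with $a_m>0$. Let $\delta_m$ denote the difference with step $m$. Extending $u$ by zero to $\mathbb Z$, we have $u^*\mathcal T(\sigma^\alpha)u=\sum a_m\|\delta_mu\|^2$. On the cycle of length $2(M+1)$, let $\tilde u$ be the zero extension of $u$ and $u_{\rm o}$ its odd extension. Then

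$$
u^*\Delta^{\alpha/2}u=\tfrac12\sum a_m\|\delta_mu_{\rm o}\|^2\le2\sum a_m\|\delta_m\tilde u\|^2 .
$$

For $m\le M+1$ we have $\|\delta_m\tilde u\|=\|\delta_mu\|$. For larger $m$ we have $\|\delta_m\tilde u\|^2\le4\|u\|^2=2\|\delta_mu\|^2$. This proves (3.7).

Together with Lemmas 2.3 and 2.4(ii), it gives $C_x\sim_{\vartheta_\alpha}\Gamma_x$ and $C_y\sim_{\vartheta_\beta}\Gamma_y$.

*Step 2: inverses.* Let $X\sim_\vartheta Y$ and $H=\mathcal H(X)$. Then

$$
X=H^{1/2}(I+\mathrm iN)H^{1/2},\qquad N=N^*,\quad\|N\|\le\tan\vartheta . \tag{3.8}
$$

Hence $W(X^{-1})\subset\Sigma(\vartheta)$ and $\cos^2\vartheta\,H^{-1}\preceq\mathcal H(X^{-1})\preceq H^{-1}$, where $\cos\vartheta\ge\alpha-1$. The matrices $Y^{-1/2}XY^{-1/2}$ and $Y^{1/2}X^{-1}Y^{1/2}$ are bounded. Since $[F,X^{-1}]=-X^{-1}[F,X]X^{-1}$, we obtain $X^{-1}\sim_\vartheta Y^{-1}$.

*Step 3: powers.* If $X\sim_\vartheta Y$, then $v+X\sim_\vartheta v+Y$ uniformly in $v\ge0$. By Step 2 the same holds for the inverses. Integrating in (3.6), with the Cauchy–Schwarz inequality for (b), gives $X^{-s}\sim_\vartheta Y^{-s}$. Step 2 then gives $X^s\sim_\vartheta Y^s$.

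To reduce the angle we use Kato's theorem [19]: if $W(U)\subset\Sigma(\pi/2)$, then $W(U^s)\subset\Sigma(s\pi/2)$ for $0\le s\le1$. Applied to $U=\mathrm e^{\pm\mathrm i(\pi/2-\vartheta)}X$, it gives $W(X^s)\subset\Sigma(s\vartheta)$. Therefore

$$
X^{\pm s}\sim_{s\vartheta}Y^{\pm s}\qquad(0\le s\le1).
$$

By (3.5), this proves the lemma for $j=0,1$.

*Step 4: the product.* The factors $C_y$ and $C_x^{-\omega}$ act in different directions. Write their one-dimensional parts in the form (3.8). Then

$$
X_2=(H'\otimes H)^{1/2}\big[(I+\mathrm iN')\otimes(I+\mathrm iN)\big](H'\otimes H)^{1/2}.
$$

The middle factor is normal. By (3.5) its eigenvalues lie in $\Sigma(\vartheta_\mu)$, and their moduli lie in $[1,(\alpha-1)^{-2}]$. This gives (a). Each of the two cosines commutes with one of the factors, so (b) follows from (b) for the other factor. ∎

**Lemma 3.3** *If $f\in C^4(\bar\Omega)$ is real, then $\|Z^{\mp1/2}FZ^{\pm1/2}-F\|\to0$.*

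*Proof.* Extend grid functions oddly and periodically in both variables. Then $Z$ is the restriction of the operator that multiplies the mode $\mathrm e^{\mathrm i\pi(mx+ny)}$ by

$$
z(m,n)=(1+\ell_m+\ell_n')(1+2K\ell_m)^{-\omega},\qquad \ell_m=\eta_x\sigma(\pi mh_1)^\alpha,\quad \ell_n'=\eta_y\sigma(\pi nh_2)^\beta .
$$

We have $|\ell_{m+j}^{1/\alpha}-\ell_m^{1/\alpha}|\le\pi|j|\tau^{1/\alpha}$. By Minkowski's inequality, replacing $m$ by $m+j$ changes each factor of $z$ by a ratio between $(1+\delta|j|)^{-\alpha}$ and $(1+\delta|j|)^\alpha$, where $\delta=o(1)$. The two factors move in opposite directions, so $z$ obeys the same bounds. A shift of $n$ is treated in the same way.

Multiplication by $\cos(\pi jx)\cos(\pi ly)$, with $j,l\ge0$, is an average of four shifts of $(m,n)$. For this function the norm in the lemma is therefore at most

$$
(1+\delta j)^{\alpha/2}(1+\delta l)^{\beta/2}-1 .
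$$

Two integrations by parts in each variable show that the cosine coefficients of $f$ are $O((1+j)^{-2}(1+l)^{-2})$. Since $\alpha/2,\beta/2<1$, dominated convergence completes the proof. ∎

**Theorem 3.3** *Assume $1<\alpha\le\beta<2$, $d,e\in C^4(\bar\Omega)$ and $1\le d,e\le K$. There is $\tau_0>0$, depending on these data, such that for all $\tau\le\tau_0$, all $h_1,h_2$ and all $k$,*

$$
\mathcal R_k(\mathbf M_*)\le32\exp\!\big(-c\,k\,K^{-2/(\alpha+\beta)}\big).
$$

*Here $c=c_0(\alpha-1)^m$ with absolute positive constants $c_0,m$.*

*Proof.* Put $f_1=d/(2K)$, $f_2=e/(2K)$ and $f_0=1-f_1-f_2\ge0$. Then $\mathbf A=F_0+F_1C_x+F_2C_y$, so $\mathbf AC_x^{-\omega}=\sum F_jX_j$.

Let $T_j=Z^{-1/2}X_jZ^{-1/2}$. These matrices are bounded because $Y_j\preceq2KZ$. They are local by Lemmas 3.2 and 3.3 and the identity

$$
[F,T_j]=(F-Z^{-1/2}FZ^{1/2})T_j+Z^{-1/2}[F,X_j]Z^{-1/2}+T_j(Z^{1/2}FZ^{-1/2}-F).
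$$

Lemma 3.3 also gives $\mathbf M_*=\sum F_jT_j+o(1)$.

For each $\mathbf x$,

$$
Z\preceq\sum f_j(\mathbf x)Y_j=\big(I+d(\mathbf x)\Lambda_x+e(\mathbf x)\Lambda_y\big)\Gamma_x^{-\omega}\preceq KZ .
$$

By Lemma 3.2, the field of values of $\sum f_j(\mathbf x)T_j$ thus lies in the convex set

$$
S_*=\{z\in\Sigma(\vartheta_\mu):\ \Re z\ge c,\ |z|\le R\},\qquad R=K/c .
$$

Lemma 3.1 shows that $W(\mathbf M_*)$ lies within $o(1)$ of $S_*$.

It remains to estimate the Green function $\mathcal G=\ln|\Phi|$ of $S_*$, which we set to zero on $S_*$. On $|z|=2R$ we have $\mathcal G\ge\ln2$. In the sector $\{|z|<2R,\ |\arg(-z)|<\mu\pi/2\}$, which is disjoint from $S_*$, the maximum principle gives

$$
\mathcal G(z)\ge\ln2\cdot\Re\big(-z/(2R)\big)^{1/\mu}.
$$

Harnack's inequality in the disc $|z|<c$ now yields

$$
\mathcal G(0)\ge\tfrac13\,\mathcal G(-c/2)\ge\tfrac{\ln2}{12}\,c^2K^{-1/\mu}.
$$

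The set $\{\mathcal G\le\mathcal G(0)/2\}$ is a neighbourhood of $S_*$. Since the sequence of discretizations was arbitrary, this set contains $W(\mathbf M_*)$ for all $\tau\le\tau_0$ and all $h_1,h_2$. By Lemma 2.2 and (2.2), some $p\in\mathcal P_k$ has modulus at most $13\,\mathrm e^{-k\mathcal G(0)/2}$ on it. Lemma 2.1 finishes the proof, because $13(1+\sqrt2)<32$. ∎

## 4 An Example

**Example 4.1** Take $d=1+(K-1)x$ and $e=1+(K-1)y$. These coefficients are separable, so the stability theory of [1, Section 3.1] applies. Their grid means both equal $(K+1)/2$, and $\kappa_1=\kappa_2=K$. Along every refinement sequence, Theorem 3.1 gives

$$
\rho_\gamma(K)^k\le\liminf\mathcal R_k(\mathbf A\mathbf P^{-1})\le\limsup\mathcal R_k(\mathbf A\mathbf P^{-1})\le76\,\rho_\gamma(K)^k .
$$

So, for large $K$, the preconditioner of [1] needs $\Theta(K^{1/(\alpha+\beta-2)})$ steps per digit. By Theorems 3.2 and 3.3, the best translation invariant preconditioner needs $\Theta(K^{2/(\alpha+\beta)})$, with constants depending on the orders.

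The table evaluates (3.2) and (1.2) for $K=4$ and the tolerance $10^{-7}$ used in [1]. Its entries are values of the proved limiting bounds, not measured iteration counts.

| $(\alpha,\beta)$ | $\operatorname{cond}(\mathbf A\mathbf P^{-1})$ at most | GMRES steps with $\mathbf P$ at least | Exponent of $K$ for $\mathbf P$ | Optimal exponent |
|---|---|---|---|---|
| $(1.8,1.8)$ | 151 | 11 | 0.625 | 0.556 |
| $(1.5,1.5)$ | 272 | 24 | 1 | 0.667 |
| $(1.2,1.2)$ | 1425 | 249 | 2.5 | 0.833 |
| $(1.1,1.1)$ | 5558 | 8244 | 5 | 0.909 |
| $(1.01,1.09)$ | 22100 | $8.4\times10^6$ | 10 | 0.952 |

## 5 Concluding Remarks

For continuous coefficients, we have determined the limiting worst-case GMRES residual of the Toeplitz preconditioner of [1] up to an absolute factor. Its convergence factor stays away from $1$ uniformly in the orders exactly when the coefficients are proportional. For smooth coefficients and small time steps, the contrast exponent $1/(\alpha+\beta-2)$ can be improved to $2/(\alpha+\beta)$, and no further within the translation invariant class.

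The lower bounds use oscillatory initial residuals on sufficiently fine meshes, so a particular right-hand side on a given mesh may converge faster. Theorem 3.2 concerns bounds that are uniform in the step sizes, and its proof uses large but finite mesh ratios. It does not cover position-dependent preconditioners, Toeplitz sequences without a limiting symbol, or iterations that use $\mathbf A^{\mathrm T}$.

## References

1. X.-L. Lin, P. Lyu, M. K. Ng, H.-W. Sun, S. Vong, An efficient second-order convergent scheme for one-side space fractional diffusion equations with variable coefficients, arXiv:1902.08363.
2. W. Tian, H. Zhou, W. Deng, A class of second order difference approximations for solving space fractional diffusion equations, Math. Comp. 84 (2015).
3. N. M. Nachtigal, S. C. Reddy, L. N. Trefethen, How fast are nonsymmetric matrix iterations?, SIAM J. Matrix Anal. Appl. 13 (1992).
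4. P. Concus, G. H. Golub, Use of fast direct methods for the efficient numerical solution of nonseparable elliptic equations, SIAM J. Numer. Anal. 10 (1973).
5. T. Gergelits, B. F. Nielsen, Z. Strakoš, Generalized spectrum of second order differential operators, SIAM J. Numer. Anal. 58 (2020).
6. X.-L. Lin, M. K. Ng, A τ-preconditioner for space fractional diffusion equation with non-separable variable coefficients, arXiv:2404.11390.
7. X. Huang, X.-L. Lin, M. K. Ng, H.-W. Sun, Spectral analysis for preconditioning of multi-dimensional Riesz fractional diffusion equations, arXiv:2102.01371.
8. M. Donatelli, M. Mazza, S. Serra-Capizzano, Spectral analysis and structure preserving preconditioners for fractional diffusion equations, J. Comput. Phys. 307 (2016).
9. N. Barakitis, S.-E. Ekström, P. Vassalos, Preconditioners for fractional diffusion equations based on the spectral symbol, arXiv:1912.13304.
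10. M. F. Khan, A. Ilyas, R. Krause, S. Serra-Capizzano, C. Tablino-Possio, Structure-preserving preconditioning of discrete space-fractional diffusion equations with variable coefficient and θ-method, arXiv:2603.15122.
11. T. A. Driscoll, K.-C. Toh, L. N. Trefethen, From potential theory to matrix iterations in six steps, SIAM Rev. 40 (1998).
12. A. Greenbaum, L. Gurvits, Max-min properties of matrix factor norms, SIAM J. Sci. Comput. 15 (1994).
13. L. N. Trefethen, S. J. Chapman, Wave packet pseudomodes of twisted Toeplitz matrices, Comm. Pure Appl. Math. 57 (2004).
14. M. Crouzeix, C. Palencia, The numerical range is a $(1+\sqrt2)$-spectral set, SIAM J. Matrix Anal. Appl. 38 (2017).
15. M. Crouzeix, D. Kressner, A bivariate extension of the Crouzeix–Palencia result with an application to Fréchet derivatives of matrix functions, preprint (2020).
16. D. Gaier, Lectures on Complex Approximation, Birkhäuser, 1987.
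17. S. Vong, P. Lyu, On a second order scheme for space fractional diffusion equations with variable coefficients, arXiv:1608.07930.
18. A. Bonito, J. E. Pasciak, Numerical approximation of fractional powers of regularly accretive operators, IMA J. Numer. Anal. 37 (2017).
19. T. Kato, Fractional powers of dissipative operators, J. Math. Soc. Japan 13 (1961).
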